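# A fixed-length inertial iteration for monotone inclusions and fixed points of continuous quasi-nonexpansive mappings without demiclosedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shrinking projection method converges strongly without demiclosedness, but it stores more and more vectors. We show that this growth can be avoided when the mappings are continuous. We give a single rule for choosing the real parameters of a Mann iteration with thirteen inertial terms. For every countable family of continuous quasi-nonexpansive mappings of a Hilbert space with a common fixed point, the whole sequence converges strongly to the common fixed point nearest to the starting point. The rule reads only the distances between the last fourteen iterates and one integer, which it updates. The proof rests on a universality property. Any point built by affine combinations and $N$ evaluations of continuous mappings can be approximated arbitrarily well by $2^N-1$ steps of a Halpern-type recursion with real coefficients, and an exponential number of steps can be necessary. We apply the results to monotone inclusions and to continuous pseudomonotone variational inequalities without weak continuity. Exact arithmetic is assumed, and no bound is claimed for the parameters or the integer.

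**Keywords:** Quasi-nonexpansive mapping, Demiclosedness, Hybrid algorithm, Inertial iteration, Monotone inclusion

**Mathematics Subject Classification:** 47H05, 47H09, 47J25

## Introduction and preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_C$ be the metric projection onto $C$. The common solution problem is to

$$\text{find}\quad x\in (A+B)^{-1}(0)\cap\bigcap_{i=1}^\infty F(S_i). \tag{1}$$

Here $B$ is maximal monotone with domain in $C$, and $A:C\to H$ is $\alpha$-inverse strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ with $\alpha>0$. Each $S_i:C\to C$ is quasi-nonexpansive: its fixed point set $F(S_i)$ is nonempty, and $\|S_ix-p\|\le\|x-p\|$ for $x\in C$ and $p\in F(S_i)$. Forward–backward splitting turns (1) into a common fixed point problem.

Three standard kinds of iteration for a mapping $T$ use a fixed number of vectors. The first contains the processes of Mann (1953) and Halpern (1967):

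$$y_0=x_0,\qquad y_{k+1}=\alpha_kx_0+\beta_ky_k+\gamma_kTy_k,\qquad \alpha_k+\beta_k+\gamma_k=1. \tag{2}$$

The second is the hybrid method of Haugazeau (1968), developed by Bauschke and Combettes (2001) and Nakajo and Takahashi (2003):

$$\begin{cases}C_n=\{z:\|Tx_n-z\|\le\|x_n-z\|\},\\ Q_n=\{z:\langle x_0-x_n,z-x_n\rangle\le0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases} \tag{3}$$

The third adds a fixed number of inertial terms to Mann's process; see Maingé (2008), Combettes and Glaudin (2017) and Dong et al. (2019).

For quasi-nonexpansive $T$, the convergence theorems we know for these schemes need a compactness or regularity hypothesis. The usual one is that $I-T$ is *demiclosed at zero*: if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$. Continuity does not imply this (Bauschke et al. 2014, Example 3.2 and Remark 3.3). Example 11 below shows that (3) can then fail.

The shrinking projection method of Takahashi et al. (2008) projects $x_0$ onto the intersection of all the half-spaces found so far. Its iterates form a Cauchy sequence, so no weak limit has to be taken. Bauschke et al. (2014) proved its convergence under closedness in the norm topology alone. Zhang and Jiang (2016), who also sought to avoid weak limits, used the Cauchy argument for problem (1) with a uniformly closed family $\{S_i\}$. The price is that the number of stored vectors tends to infinity.

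We ask whether this price must be paid, and prove that for continuous mappings it need not be. Theorem 7 gives a recurrence of fixed length whose whole sequence converges strongly to the nearest solution. It uses no basis or dense sequence of $H$, since each new point is an affine combination of recent iterates and one value of a mapping. The main tool is Theorem 4, which shows that (2) with real coefficients can approximate everything that affine methods with unlimited storage can compute.

Our results do not cover discontinuous mappings, such as those in the examples of Zhang and Jiang. On the other hand, they do not require uniform closedness. They determine what short recurrences can achieve in exact arithmetic, and we claim no numerical stability.

The idea of computing in a register that already holds other data, and then undoing the intermediate work, comes from complexity theory (Ben-Or and Cleve 1992; Buhrman et al. 2014). Bringmann et al. (2018) used a small parameter to save a register in the approximate evaluation of algebraic formulas. Recovering earlier data by running a computation backwards goes back to Bennett (1973). We adapt these ideas to unknown continuous operators and show that they can be applied in balls shrinking to the solution.

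We need two definitions and a lemma.

**Definition 1** A family of mappings $T_i:H\to H$, $i\ge1$, is *admissible* if every $T_i$ is continuous, $F=\bigcap_iF(T_i)\ne\emptyset$, and

$$\|T_ix-p\|\le\|x-p\|,\qquad \forall\,x\in H,\ p\in F,\ i\ge1. \tag{4}$$

For such a family, put

$$D_i(w)=\{z\in H:\|T_iw-z\|\le\|w-z\|\}.$$

This is a closed half-space with normal $T_iw-w$, or the whole space if $T_iw=w$. Since $F=\bigcap_{i,w}D_i(w)$, the set $F$ is closed and convex.

**Definition 2** Let $\mathcal G$ be a countable family of continuous self-mappings of a real normed space $E$.

(a) A *word* is a finite composition of mappings of the forms

$$w\mapsto\beta w\quad(\beta\in\mathbb Q\setminus\{0\}),\qquad w\mapsto w+\gamma g(w)\quad(\gamma\in\mathbb Q,\ g\in\mathcal G).$$

Its *cost* is the number of factors of the second form.

(b) Put $V_0=\{0\}$. For $j=1,\dots,N$, choose $a_j\in V_{j-1}$ and $g_j\in\mathcal G$, and put $V_j=V_{j-1}+\mathbb Q\,g_j(a_j)$. The elements of any such $V_N$ are called *$N$-constructible*.

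(c) $L(\mathcal G)$ is the smallest closed linear subspace that every $g\in\mathcal G$ maps into itself.

The constructible vectors form a $\mathcal G$-invariant rational subspace of $L(\mathcal G)$. By continuity its closure is an invariant real subspace, so the constructible vectors are dense in $L(\mathcal G)$.

A word is specified by finitely many rationals and indices. Words can therefore be enumerated in advance, independently of the mappings.

The next lemma is a known form of Haugazeau's theorem (see Combettes 2000). We include its short proof. Write $\nu(n)=j$ when $n$ is an odd multiple of $2^{j-1}$.

**Lemma 3** *Let each of $K_1,K_2,\dots$ be a closed half-space or $H$, and suppose that $K=\bigcap_jK_j\neq\emptyset$. For $u\in H$, define*

$$h_0=u,\qquad Q_n=\{z:\langle u-h_n,z-h_n\rangle\le0\},\qquad h_n=P_{Q_{n-1}\cap K_{\nu(n)}}u. \tag{5}$$

*Then $\|h_n-u\|\le\operatorname{dist}(u,K)$ and $h_n\to P_Ku$. Moreover, $h_n-u$ is a linear combination of $h_{n-1}-u$ and the normal of $K_{\nu(n)}$.*

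*Proof* The characterization of projections gives $K\subset Q_n$ by induction, and the bound follows. Since $h_n\in Q_{n-1}$,

$$\|h_n-h_{n-1}\|^2\le\|h_n-u\|^2-\|h_{n-1}-u\|^2,$$

so $h_n-h_{n-1}\to0$. The value $j$ of $\nu$ recurs with period $2^j$, so $\operatorname{dist}(h_n,K_j)\to0$ for every $j$.

Each weak cluster point therefore lies in $K$, and by the bound it equals $P_Ku$. The bound also turns this weak convergence into strong convergence. The last assertion is the multiplier rule for two affine constraints. □

## Main results

We begin with the universality theorem. Its only hypothesis is continuity.

**Theorem 4** *Let $E$ and $\mathcal G$ be as in Definition 2, and let $v$ be $N$-constructible. For all $R,\delta>0$, there is a word $\pi$ of cost at most $2^N-1$ such that*

$$\|\pi(w)-(w+v)\|\le\delta\qquad\text{whenever }\|w\|\le R. \tag{6}$$

*Consequently, for every $w\in E$, the closure of $\{\pi(w):\pi\text{ is a word}\}$ contains $L(\mathcal G)$. For $w=0$ it equals $L(\mathcal G)$.*

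*Proof* We use induction on $N$. For $N=0$, take the empty word.

For $N\ge1$, write $v=v'+c\,g(a)$, where $v',a\in V_{N-1}$, $c\in\mathbb Q$ and $g\in\mathcal G$. By continuity of $g$ at $a$, there is a rational $\varepsilon>0$ such that

$$|c|\,\|g(y)-g(a)\|\le\delta/3\qquad\text{whenever }\|y-a\|\le\varepsilon(R+\delta). \tag{7}$$

The mapping $\sigma(w)=w+c\,g(\varepsilon w)$ is a word of cost one. To obtain it, multiply by $\varepsilon$, apply $I+\varepsilon c\,g$, and multiply by $1/\varepsilon$.

Both $a/\varepsilon$ and $v'-a/\varepsilon$ belong to $V_{N-1}$. By induction, the translations by these two vectors are approximated within $\delta/3$ by words $\pi_1$ and $\pi_2$, respectively, on the ball about $0$ of radius

$$R'=R+\delta+\|a\|/\varepsilon+\|c\,g(a)\|.$$

Each of these words has cost at most $2^{N-1}-1$.

Let $\|w\|\le R$. Then $\|\varepsilon\pi_1(w)-a\|\le\varepsilon(R+\delta)$, so (7) gives

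$$\|\sigma\pi_1(w)-(w+a/\varepsilon+c\,g(a))\|\le2\delta/3.$$

In particular, $\|\sigma\pi_1(w)\|\le R'$. Thus $\pi=\pi_2\sigma\pi_1$ satisfies (6), and its cost is at most $2^N-1$.

For the remaining assertions, first multiply $w$ by a small rational. Then use (6) and the density of the constructible vectors in $L(\mathcal G)$. Finally, every word maps $L(\mathcal G)$ into itself. □

The same proof works if real coefficients are allowed in both (a) and (b) of Definition 2. Take $g_i(w)=(T_i-I)(x_0+w)$. Then $x_0+\pi(0)$ is computed by (2), with $T$ chosen among the $T_i$, in as many steps as the cost of $\pi$. Thus $2^N-1$ steps of (2) approximate, to any accuracy, each point obtained from $x_0$ by affine combinations and $N$ evaluations.

We now use words to produce the half-spaces of a hybrid method. Let $\{T_i\}$ be admissible and fix $x_0\in H$. Given a centre $o\in H$ and a radius $\rho\in(0,\infty]$, let $\Omega=\{z:\|z-o\|\le\rho\}$ and define

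$$g_0(w)=x_0-o,\qquad g_i(w)=(T_i-I)P_\Omega(o+w)\quad(i\ge1). \tag{8}$$

Put $L=L(\{g_i\})$ and $W=o+L$. Both $o$ and $x_0$ belong to $W$.

Fix once and for all an enumeration $(\pi_j,i_j)_{j\ge1}$ of all pairs consisting of a word and a positive integer. Put

$$w_j=P_\Omega(o+\pi_j(0)),\qquad K_j=D_{i_j}(w_j).$$

Let $h_n(u)$ denote the sequence (5) for these half-spaces. Computing it requires values of the $T_i$ only at points of $\Omega$.

**Lemma 5** *Let $u\in W$. Then:*

(a) *$h_n(u)\in W$ and $\|h_n(u)-u\|\le\operatorname{dist}(u,F)$ for all $n$.*

(b) *The sequence $h_n(u)$ converges strongly. If its limit lies in $\Omega$, then it lies in $F$.*

(c) *If $\|P_Fu-o\|<\rho$, then the limit is $P_Fu$.*

*Proof* We have $F\subset K=\bigcap_jK_j$, and the normal $g_{i_j}(\pi_j(0))$ of $K_j$ lies in $L$. Lemma 3 therefore gives (a), together with convergence to $q=P_Ku\in W$.

Let $z\in K\cap W\cap\Omega$ and fix $i$. By Theorem 4, $z$ is a limit of points $w_j$ with $i_j=i$. These points satisfy $\|T_iw_j-z\|\le\|w_j-z\|$, so $T_iz=z$ by continuity. Hence

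$$K\cap W\cap\Omega\subset F, \tag{9}$$

which proves (b).

For (c), put $p=P_Fu$ and $p'=P_Wp$. The vector $p-p'$ is orthogonal to all the normals, so $p'\in K$. Since $o,u\in W$,

$$\|p'-o\|\le\|p-o\|<\rho,\qquad\|p'-u\|\le\|p-u\|.$$

By (9), $p'\in F$, and therefore $p'=p$. For small $t>0$, the point $p+t(q-p)$ now lies in $K\cap W\cap\Omega\subset F$. It is no farther from $u$ than $p$ is, because $\|q-u\|\le\|p-u\|$. Uniqueness of the nearest point gives $q=p$. □

The choice $o=u=x_0$, $\rho=\infty$ already gives a hybrid algorithm with two half-spaces.

**Theorem 6** *Let $\{T_i\}$ be admissible and $x_0\in H$. Form the words with $g_0=0$ and $g_i(w)=(T_i-I)(x_0+w)$. For $n\ge1$, define*

$$\begin{cases}y_n=x_0+\pi_{\nu(n)}(0),\\ C_n=\{z:\|T_{i_{\nu(n)}}y_n-z\|\le\|y_n-z\|\},\\ Q_{n-1}=\{z:\langle x_0-x_{n-1},z-x_{n-1}\rangle\le0\},\\ x_n=P_{C_n\cap Q_{n-1}}x_0.\end{cases}$$

*Then $\{x_n\}$ converges strongly to $P_Fx_0$.*

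*Proof* This is Lemma 5(c). □

Apart from the latest value of a mapping, this algorithm stores three vectors, because $y_n$ is recomputed by (2) with prescribed coefficients. Its auxiliary points need not converge, however. If a dense sequence of $H$ were available, it could serve in their place.

In our main theorem there are no auxiliary points, and every point produced belongs to one convergent sequence.

**Theorem 7** *There is a rule $\Phi$, independent of the space, the mappings and the starting point, with the following property. Let $\{T_i\}$ be an admissible family on a real Hilbert space $H$, and let $x_0\in H$. Put $x_{-13}=\dots=x_{-1}=x_0$ and $m_0=0$, and define*

$$\begin{cases}\Delta_n=(\|x_{n-k}-x_{n-l}\|)_{0\le k,l\le13},\\[2pt] (m_{n+1},i(n),\lambda_n,\theta_n)=\Phi(m_n,\Delta_n),\\[2pt] x_{n+1}=x_n+\displaystyle\sum_{k=1}^{13}\theta_{n,k}(x_{n-k+1}-x_{n-k})+\lambda_n(T_{i(n)}x_n-x_n),\end{cases} \tag{10}$$

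*where $m_n\ge0$ and $i(n)\ge1$ are integers, $\lambda_n\in\{0,1\}$ and $\theta_n\in\mathbb R^{13}$. Then $\{x_n\}$ converges strongly to $P_Fx_0$.*

*Proof* Put $p=P_Fx_0$, $d=\|p-x_0\|$ and $r_j=2^{-j}$. The quantities $p$ and $d$ are used only in the analysis. We first construct a procedure that stores six points, and then write it in the form (10).

*Step 1. We describe the procedure.*

It maintains a finite list of centres $o_0,o_1,\dots,o_j$, which initially consists of $o_0=x_0$. The centres have radii

$$\rho_0=\infty,\qquad\rho_j=2r_j+2\sqrt{r_j(\|o_j-x_0\|+r_j)}\quad(j\ge1).$$

Round $n=1,2,\dots$ uses the last centre $o=o_j$, its radius $\rho=\rho_j$, and the corresponding sequences of Lemma 5.

(i) If $j\ge1$ and either

$$\|h_n(o)-o\|>r_j\qquad\text{or}\qquad\max_{1\le i\le j}\|T_io-o\|>2r_j,$$

delete $o_j$ from the list and end the round.

(ii) Otherwise compute $t=h_n(x_0)$. If $\|t-o\|\le\rho_j$, append a centre $o_{j+1}$ with $\|o_{j+1}-t\|<2^{-n}$, chosen as in Step 2. If $\|t-o\|>\rho_j$, leave the list unchanged.

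At the start of round $n$ we have $j\le n-1$, so $2^{-n}\le r_{j+1}$. By Lemma 5(a), the centres in the list always satisfy

$$\|o_j-x_0\|\le d+r_j,\qquad\|o_{j+1}-o_j\|\le\rho_j+r_{j+1}. \tag{11}$$

*Step 2. We show that six stored points suffice.*

Only the last centre $o$ is stored, together with two vectors $U,V$, which are initially zero. With $g_i$ as in (8), consider on $H\times H$ the continuous mappings

$$G_i(U,V)=(g_i(V),0),\qquad G_i'(U,V)=(0,g_i(U))\qquad(i\ge0).$$

The inverse of $I+\gamma G_i$ is $I-\gamma G_i$, and likewise for $G_i'$. Every word in this family therefore has an exact inverse, which is again a word.

Let $\widehat L=L(\{G_i,G_i'\})$. The closed subspace

$$\{a\in H:(a,0)\in\widehat L\text{ and }(0,a)\in\widehat L\}$$

is invariant under every $g_i$, so it contains $L$. In (ii), Lemma 5(a) gives $t-o\in L$, and hence $(t-o,0)\in\widehat L$. By Theorem 4, whatever $U$ and $V$ currently are, some word $\omega$ gives a pair $(U',V')=\omega(U,V)$ with

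$$\|o+U'-t\|<2^{-n}. \tag{12}$$

To *append* a centre, try the words in a fixed order, undoing each unsuccessful trial by its inverse. Stop when (12) holds, which happens after finitely many trials. Record $\omega$, keep $(U',V')$, and replace $o$ by $o+U'$.

To *delete* the last centre, replace $o$ by $o-U$. Then apply the inverse of the last recorded word, formed with this new centre and its radius, and erase that word from the record.

Deletion is the exact inverse of appending, and nothing else leaves $(o,U,V)$ changed. By induction, when $o_{j+1}$ is about to be deleted, this triple has the value it had just after $o_{j+1}$ was appended. Deletion thus restores exactly $o_j$ and its pair $(U,V)$. Both operations between levels $j$ and $j+1$ evaluate the $T_i$ only in the ball with centre $o_j$ and radius $\rho_j$.

To compute $h_n(o)$ or $h_n(x_0)$, we need the current point $h$ of (5) and one vector $w$ in which each $\pi_k(0)$ is recomputed when required. The six stored points are therefore

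$$x_0,\quad o,\quad o+U,\quad o+V,\quad o+w,\quad h.$$

Initially they all equal $x_0$. Each evaluation point $z$ is an affine combination of them. Each update replaces them by affine combinations of themselves and, after an evaluation, of $T_iz$. All coefficients and decisions depend only on distances between these points and on a finite record of words and counters.

*Step 3. We identify centres that are never deleted.*

Call $o_j$ *good* if $j=0$ or $\operatorname{dist}(o_j,F)\le r_j$. A good centre is never deleted. This follows from Lemma 5(a) and the inequality $\|T_io-o\|\le2\operatorname{dist}(o,F)$, which is a consequence of (4).

Conversely, suppose that $o_j$, $j\ge1$, is tested in (i) and survives in infinitely many rounds. Then the limit of $h_n(o_j)$ lies within $r_j<\rho_j$ of $o_j$. By Lemma 5(b) this limit belongs to $F$, so $o_j$ is good.

Let $o_j$ be good with $j\ge1$, and put $f=P_Fo_j$. By (11),

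$$d\le\|f-x_0\|\le\|o_j-x_0\|+r_j\le d+2r_j.$$

Since $p=P_Fx_0$, it follows that

$$\|f-p\|^2\le\|f-x_0\|^2-d^2\le4r_j(\|o_j-x_0\|+r_j).$$

Together with Lemma 5(c), this shows that every good centre satisfies

$$\|p-o_j\|<\rho_j\qquad\text{and}\qquad h_n(x_0)\to p. \tag{13}$$

This includes $o_0$, since $\rho_0=\infty$.

*Step 4. We show that every level acquires a permanent centre.*

A centre is *permanent* if it is never deleted. The centre $o_0^*=x_0$ is permanent. Suppose that $o_j^*$ is permanent and is last in the list at the start of infinitely many rounds. By Step 3 it is good.

By (13), in a sufficiently late one of these rounds a successor is appended within $r_{j+1}$ of $p$. That successor is good and is never deleted. Then $o_j^*$ is never last again, which is a contradiction.

Thus $o_j^*$ is last in only finitely many rounds. Each round changes the list by at most one centre, so $o_j^*$ has a permanent successor $o_{j+1}^*$.

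*Step 5. We show that the evaluation points converge to $p$.*

For $j\ge1$, put

$$\sigma_j=\sum_{l\ge j}\Big(3r_l+2\sqrt{r_l(d+2r_l)}\Big).$$

The series converges, so $\sigma_j\to0$. By (11), at any time all balls of levels $l\ge j$ lie within distance $\sigma_j$ of $o_j$. In particular, $o_j^*$ converges to a point $q$ with

$$\|o_j^*-q\|\le\sigma_j,\qquad\|q-x_0\|\le d.$$

Each $o_j^*$ survived (i) in the round when its successor was appended. Hence $\|T_io_j^*-o_j^*\|\le2r_j$ for $i\le j$. Continuity gives $q\in F$, and so $q=p$.

Once $o_j^*$ has been appended, all evaluations take place in balls of levels at least $j$. They are thus within $2\sigma_j$ of $p$. Each round makes a finite, positive number of evaluations. The complete sequence $z_1,z_2,\dots$ of evaluation points therefore converges to $p$.

*Step 6. We write the procedure in the form* (10).

Let $T_{\iota_s}$ be the mapping evaluated at $z_s$, and let $y_s^1,\dots,y_s^6$ be the points stored at that moment. Let $M_s$ be the least integer greater than $s\max_l\|y_s^l-z_s\|$. Define $x_1,x_2,\dots$ by listing, for $s=1,2,\dots$, the blocks of eight points

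$$z_s+\frac{y_s^1-z_s}{M_s},\ \dots,\ z_s+\frac{y_s^6-z_s}{M_s},\quad z_s,\quad T_{\iota_s}z_s.$$

The first seven points are within $1/s$ of $z_s$, and $\|T_{\iota_s}z_s-p\|\le\|z_s-p\|$. By Step 5, $x_n\to p$.

The last term of each block has the form (10) with $\lambda_n=1$ and $\theta_n=0$. The first seven terms of the first block all equal $x_0$.

Given $M_s$, the stored points are recovered from block $s$ by affine combinations. By Step 2, each of the first seven terms of block $s+1$ is therefore an affine combination of the terms of block $s$. If that term is $x_{n+1}$, then block $s$ is contained in $x_{n-13},\dots,x_n$. This gives (10) with $\lambda_n=0$.

In a Hilbert space, the mutual distances of finitely many points determine all distances between their affine combinations. The coefficients are thus determined by $\Delta_n$ and three discrete items: the record of the procedure at its $s$th evaluation, the integer $M_s$, and the position within the block. Encode these items in $m_n$, updating the first two when the seventh term of a block is produced. This defines $\Phi$ on all inputs that can occur, and we define it arbitrarily elsewhere. □

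**Remark 8** The searches in Step 2 can be very long, but they need not slow down the reduction of the residual. Store a seventh point $y$, and reset it to $z_s$ whenever $s$ is a power of two. After each evaluation of the procedure, replace $y$ by $(y+T_1y)/2$.

By (4), this replacement decreases $\|y-p\|^2$ by at least $\|y-T_1y\|^2/4$. The $s$ squared residuals following a reset therefore sum to at most $4\|z_s-p\|^2$. Step 6 then gives an iteration with fifteen inertial terms for which

$$x_n\to P_Fx_0\qquad\text{and}\qquad\min_{k\le n}\|x_k-T_1x_k\|=o(n^{-1/2}).$$

## Application

We first return to problem (1). Write $J_r=(I+rB)^{-1}$.

**Theorem 9** *Suppose that the mappings $S_i$ in* (1) *are continuous and that the solution set $F$ is nonempty. Fix $0<r\le2\alpha$ and put*

$$T_1=J_r(I-rA)P_C,\qquad T_{i+1}=S_iP_C.$$

*Then the sequences of Theorems 6 and 7 converge strongly to $P_Fx_0$.*

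*Proof* All these mappings are continuous and take values in $C$. The mapping $T_1$ is nonexpansive, with fixed point set $(A+B)^{-1}(0)$. Also $F(S_iP_C)=F(S_i)$, and $\|S_iP_Cx-p\|\le\|x-p\|$ for $p\in F$. The family is therefore admissible, with common fixed point set $F$. □

Next we consider the variational inequality with solution set

$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall\,y\in C\}.$$

The operator $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. Convergence theorems for such operators in infinite dimensions commonly assume sequential weak continuity; see Vuong (2018). We need neither weak nor uniform continuity. Using trial points in the manner of Iusem and Svaiter (1997), define for $x\in C$

$$y_i=x+\frac{P_C(x-Ax)-x}{i},\qquad \tau_i=\frac{\max\{0,\langle Ay_i,x-y_i\rangle\}}{1+\|Ay_i\|^2},\qquad R_ix=x-\tau_iAy_i.$$

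**Theorem 10** *Let $A:C\to H$ be norm continuous and pseudomonotone, and let $S_i:C\to C$ be continuous quasi-nonexpansive mappings. Assume that*

$$F=VI(C,A)\cap\bigcap_iF(S_i)\ne\emptyset.$$

*Put $T_{2i-1}=S_iP_C$ and $T_{2i}=R_iP_C$. Then the sequences of Theorems 6 and 7 converge strongly to $P_Fx_0$.*

*Proof* Each $y_i$ lies in $C$, and each $R_i$ is continuous. For $p\in VI(C,A)$, pseudomonotonicity gives $\langle Ay_i,y_i-p\rangle\ge0$. If $\tau_i>0$, then

$$\langle Ay_i,x-p\rangle\ge\langle Ay_i,x-y_i\rangle\ge\tau_i\|Ay_i\|^2.$$

Hence $\|R_ix-p\|\le\|x-p\|$ in all cases, and in particular $R_ip=p$.

Conversely, a common fixed point $x$ of the $T_i$ lies in $\bigcap_iF(S_i)\subset C$. The equations $R_ix=x$ give $\langle Ay_i,x-y_1\rangle\le0$ for all $i$. Letting $i\to\infty$ and using $y_1=P_C(x-Ax)$, we obtain

$$\|x-y_1\|^2\le\langle Ax,x-y_1\rangle\le0.$$

Thus $x\in VI(C,A)$. The family is admissible, with common fixed point set $F$. □

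## Examples

The first example shows that the classical hybrid method can fail under the hypotheses of Theorems 6 and 7.

**Example 11** Let $e_0,e_1,\dots$ be the unit vectors of $l^2$. For each $k\ge1$, divide the quarter circle from $e_k$ to $e_{k+1}$ into $2^k$ equal arcs. List all the division points in order, without repetition, as $u_1,u_2,\dots$. Then $u_n\rightharpoonup0$, and the angles $\varphi_n$ between $u_n$ and $u_{n+1}$ satisfy $\sum\varphi_n^2<\infty$.

The numbers $s_1=1$, $s_{n+1}=s_n/\cos\varphi_n$ therefore increase to a finite limit. Put $x_0=0$, $t_0=0$ and

$$x_n=\frac{s_n^2e_0+s_nu_n}{1+s_n^2},\qquad t_n=\frac{s_n^2}{1+s_n^2}\qquad(n\ge1).$$

Direct calculation gives

$$\|x_n\|^2=\langle x_n,e_0\rangle=\langle x_n,x_{n+1}\rangle=t_n.$$

We have $t_n\uparrow t\in(0,1)$ and $x_n\rightharpoonup te_0$. Since $\|x_n\|^2\to t>t^2$, no subsequence converges strongly.

Put $d_n=x_{n+1}-x_n$, $v_n=x_n+2d_n$ and $p=2e_0$. Then $d_n\perp x_n$ and $\|d_n\|^2=\langle d_n,e_0\rangle=t_{n+1}-t_n$. Hence

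$$\|v_n-p\|^2=\|x_n-p\|^2-4\|d_n\|^2.$$

Choose positive $\delta_n\to0$ with $\delta_n<\|x_n-p\|-\|v_n-p\|$, such that the closed balls with centres $x_n$ and radii $\delta_n$ are disjoint. Define

$$Tx=p+\sum_{n\ge0}\max\Big\{0,\,1-\frac{\|x-x_n\|}{\delta_n}\Big\}(v_n-p).$$

The sum is locally finite, so $T$ is continuous. Also $Tp=p$ and $\|Tx-p\|<\|x-p\|$ for $x\ne p$. Thus $T$ is quasi-nonexpansive with $F(T)=\{p\}$.

At $x_n$, the half-spaces in (3) are

$$C_n=\{z:\langle d_n,z-x_{n+1}\rangle\ge0\},\qquad Q_n=\{z:\langle x_n,z-x_{n+1}\rangle\ge0\}.$$

Both contain $x_{n+1}$, and adding the two inequalities shows that $P_{C_n\cap Q_n}0=x_{n+1}$. So (3) generates $\{x_n\}$, whose weak limit $te_0$ is not a fixed point. The sequences of Theorems 6 and 7 converge strongly to $p$.

The second example shows that the cost in Theorem 4 cannot be made subexponential, even for one Lipschitz mapping of a Euclidean space.

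**Example 12** Let $N=2m+1$, and write $w(j)$ for the coordinates of $w\in\mathbb R^N$. Put

$$a_l=\sum_{1\le j<l}l^{\,j}e_j,\qquad 1\le l\le N+1.$$

Choose disjoint open balls $O_l$ centred at $a_l$, with a common rational radius. Take this radius so small that

$$w(j-1)\ne0,\qquad\Big|\frac{w(j)}{w(j-1)}-l\Big|<\frac12\qquad(w\in O_l,\ 2\le j<l). \tag{14}$$

Define the Lipschitz mapping

$$g(w)=\sum_{l=1}^N\operatorname{dist}(w,\mathbb R^N\setminus O_l)\,e_l.$$

For $l\le N$, the vector $g(a_l)$ is a nonzero rational multiple of $e_l$. Hence $a_{N+1}$ is $N$-constructible.

**Conclusion 13** *A sequence of steps $w\mapsto\beta w+\gamma g(w)$, with arbitrary real coefficients, needs at least $2^{(N-1)/2}$ steps to pass from $0$ to $O_{N+1}$.*

*Proof* We prove the following statement by induction on $k\le m$. A passage to $O_{l'}$ with $l'>2k+1$ needs at least $2^k$ steps if it starts at $0$, or in a ball $O_l$ with $l>2k+1$ and $l\neq l'$.

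For $k=0$, the starting point lies outside $O_{l'}$, so at least one step is needed.

Let $k\ge1$. A step taken outside $O_{2k}\cup O_{2k+1}$ multiplies the pair $(w(2k),w(2k+1))$ by a scalar. By (14), the final pair is not a multiple of the initial pair. The passage must therefore visit $O_{2k}$ or $O_{2k+1}$. This visit divides it into two passages, each of which needs at least $2^{k-1}$ steps by induction.

Taking $k=m$ and $l'=N+1$ finishes the proof. □
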